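\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A square-integrability criterion for Nesterov acceleration\\
of monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a monotone operator may be from a gradient before
Nesterov's extrapolation $(k-1)/(k+2)$ stops working. The answer is
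given in terms of the angle $\theta(s)$ of the Jacobians of the Yosida
approximation with parameter $s$. For the class of maximal monotone
operators that have a zero and obey a given angle profile, the inertial
proximal method converges with some fixed step size if and only if
$\int_1^\infty\theta(s)^2\,ds<\infty$. In that case, for large steps, an
explicit substitute for the objective gap decays like $O(1/k^2)$, the best
residual decays like $O(k^{-3/2})$, and the iterates converge weakly in a
separable Hilbert space. The same estimates hold for the inertial
forward-backward algorithm if the step is also small compared to the
co-coercivity constant. For an individual operator in finite dimension,
stability under all shifts and preconditioners $M\le\id$ forces
$\theta(s)=O(s^{-1/2})$. This decay in turn gives the accelerated
estimates for $N$ proximal iterations with a step of order $\log N$.
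\end{abstract}

\section{Introduction}

Let $X$ be a real separable Hilbert space. We are concerned with the inclusion
\begin{equation}\label{eq:problem}
 0\in T(x),\qquad T=A+B,
\end{equation}
where $A$ is maximal monotone and $B:X\to X$ is co-coercive, that is,
$\norm{Bx-By}^2\le\ell\scp{Bx-By}{x-y}$ for some $\ell\ge0$ and all $x,y$.
Convex minimization, variational inequalities and convex-concave
saddle-point problems lead to inclusions of this form. Lorenz and
Pock~\cite{LP} proposed to solve~\eqref{eq:problem} by the iteration
\begin{equation}\label{eq:alg}
\begin{cases}
 y^k=x^k+\alpha_k(x^k-x^{k-1}),\\
 x^{k+1}=(M+\lambda A)^{-1}(M-\lambda B)(y^k),
\end{cases}
\end{equation}
with a step size $\lambda>0$ and a bounded, selfadjoint, uniformly positive
preconditioner $M$. Throughout this paper $y^0=x^0$ and
\begin{equation}\label{eq:alpha}
 \alpha_k=\frac{k-1}{k+2}\qquad(k\ge1).
\end{equation}
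We write $r^k=(y^{k-1}-x^k)/\lambda$ for the residual. If $M=\id$, then
$\dist(0,Tx^k)\le(1+\lambda\ell)\norm{r^k}$.

\subsection{Inertial methods}

For general monotone operators, the a priori convergence results of Alvarez
and Attouch~\cite{AA} and of~\cite{LP} require $\alpha_k<1/3$, which
excludes~\eqref{eq:alpha}. Nevertheless, the rule~\eqref{eq:alpha} was
tested in~\cite{LP} on a saddle-point operator. It was the fastest choice
for one preconditioner and diverged for another. Thus the rule can work for
operators that are not gradients, and one would like to know which property
of the operator decides.

For matrices, acceleration can be studied through the location of the
spectrum, see e.g.~\cite{Azizian}. For nonlinear problems this is not
enough. Even for gradients, a momentum method may cycle although all its
linearizations are stable~\cite{LRP,GTD}.

\subsection{Optimal methods}

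If $A$ and $B$ are subdifferentials, \eqref{eq:alg}--\eqref{eq:alpha} is the
accelerated method of Nesterov, G\"uler, and Beck and
Teboulle~\cite{Nesterov,Guler,BT}, and the objective gap is $O(1/k^2)$.
Convergence of the iterates was proved in~\cite{CD} for slightly smaller
$\alpha_k$, and recently in~\cite{JR,BFN} in the critical case. All these
proofs use the objective function.

Without an objective function, the usual approach is to change the
algorithm. Attouch and Peypouquet~\cite{AP} use a regularization parameter
growing like $k^2$. Kim~\cite{Kim}, Maing\'e~\cite{Mainge} and
Valkonen~\cite{Valkonen} add correction terms. Lee, Ryu and Yun~\cite{LRY}
split a strongly monotone operator into a gradient and a remainder and
extrapolate the two parts differently. For arbitrary monotone operators
and a fixed resolvent, the best possible worst-case residual after $N$
steps is of order $1/N$~\cite{Kim,PR}.

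\subsection{Content}

We leave the algorithm unchanged and measure the failure of $T$ to be a
gradient by a nonincreasing function $\theta_T(s)$, the angle of its Yosida
approximation $T_s$. It vanishes for subdifferentials.

In Section~\ref{sec:conv} we prove accelerated estimates and weak
convergence when $T$ has a zero and
\[
 \lambda\ell\le\delta,\qquad
 \int_{\delta\lambda}^\infty\theta_T(s)^2\,ds\le\delta^2\lambda ,
\]
where $\delta$ is a small absolute constant that we do not optimize. If
$B=0$ and $\theta_T$ is square integrable at infinity, this covers all large
$\lambda$. Neither strong monotonicity nor smoothness of $A$ is assumed.

In Section~\ref{sec:nec} we show that square integrability cannot be
weakened. For every profile that is not square integrable and every step
size, there is a finite-dimensional operator obeying the profile for which
the method fails to converge. We also prove a necessary condition for an
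individual operator in finite dimension, and show that it is sufficient for
$N$ iterations up to a factor $\log N$ in the step size.
Section~\ref{sec:saddle} treats strongly convex-concave saddle functions,
which lie on the borderline $\theta(s)\sim s^{-1/2}$.

\section{Convergence of the algorithm}\label{sec:conv}

Passing to the inner product $\scp{M\cdot}{\cdot}$ and the operators
$M^{-1}A$, $M^{-1}B$ reduces~\eqref{eq:alg} to the case $M=\id$, which we
assume in this section.

For $s>0$ let $T_s=(T^{-1}+s\id)^{-1}$. We use the following standard
facts~\cite[Ch.~23]{BC}. The map $T_s$ is defined on all of $X$, the
function $s\mapsto\norm{T_sx}$ is nonincreasing, and
\begin{gather}
 T_sx\in T(x-sT_sx),\qquad
 s\norm{T_sx-T_sy}^2\le\scp{T_sx-T_sy}{x-y},\label{eq:yosida}\\
 T_{s+h}x=T_s(x-hT_{s+h}x)\qquad(h>-s).\label{eq:semigroup}
\end{gather}

\subsection{The angle profile}

A linear subspace $\mathcal T\subset X\times X$ is called \emph{tangent} to
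$T$ at $(x,a)\in\gra T$ if
$\dist((x+t\xi,a+t\eta),\gra T)=o(t)$ as $t\to0$ for every
$(\xi,\eta)\in\mathcal T$. Monotonicity gives $\scp\xi\eta\ge0$ on
$\mathcal T$. Put $q_s(\xi,\eta)=\scp\xi\eta+s\norm\eta^2$.

\begin{definition}
For $s>0$, let $\theta_T(s)\in[0,\infty]$ be the infimum of all
$\vartheta\ge0$ such that
\begin{equation}\label{eq:angle}
 |\scp{\eta}{\xi'}-\scp{\eta'}{\xi}|
 \le2\vartheta\sqrt{q_s(\xi,\eta)\,q_s(\xi',\eta')}
\end{equation}
whenever $(\xi,\eta)$ and $(\xi',\eta')$ lie in a common tangent subspace.
A \emph{profile} is a nonincreasing function
$\theta:(0,\infty)\to(0,\infty)$ for which $s\theta(s)$ is nondecreasing.
\end{definition}

The function $\theta_T$ has the two monotonicity properties of a profile,
because $q_s\le q_{s'}\le(s'/s)q_s$ for $s\le s'$. Moreover,
$\theta_{\lambda T}(s)=\theta_T(\lambda s)$, and $\theta_{T-c}=\theta_T$ for
$c\in X$. In the metric $M$, the term $\norm\eta^2$ is replaced by
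$\scp{M^{-1}\eta}\eta$. Hence a preconditioner $M\le\id$ does not increase
the angle.

If $T_s$ has the G\^ateaux derivative $W$ at some point, then
$\{(p-sWp,Wp):p\in X\}$ is a tangent subspace, and on it
\eqref{eq:angle} reads
\begin{equation}\label{eq:sector}
 |\scp{Wp}{p'}-\scp{Wp'}{p}|\le2\vartheta\sqrt{\scp{Wp}p\scp{Wp'}{p'}}.
\end{equation}
This is the classical notion of an angle-bounded linear operator,
cf.~\cite{BB}. Replacing $(p,p')$ by $(tp,p'/t)$ shows that one may
equivalently write $\vartheta(\scp{Wp}p+\scp{Wp'}{p'})$ on the right. In
this form the condition is convex in $W$.

\begin{lemma}\label{lem:closure}
If $T_s$ is a locally uniform limit of monotone $C^1$ maps whose
derivatives satisfy~\eqref{eq:sector}, then $\theta_T(s)\le\vartheta$.
This applies in particular if $X=\R^n$ and the Jacobian of $T_s$
satisfies~\eqref{eq:sector} almost everywhere. If $T$ is a
subdifferential, then $\theta_T=0$.
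\end{lemma}

\begin{proof}
Let $(\xi,\eta)$, $(\xi',\eta')$ lie in a tangent subspace at $(x,a)$. Set
$p=\xi+s\eta$, $p'=\xi'+s\eta'$ and $F(t)=T_s(x+sa+t_1p+t_2p')$ for
$t\in\R^2$. Since $T_s$ is Lipschitz,
$F(t)=a+t_1\eta+t_2\eta'+o(|t|)$. The planar map
$f=(\scp Fp,\scp F{p'})$ is a locally uniform limit of $C^1$ maps satisfying
\[
 |\partial_1f_2-\partial_2f_1|\le\vartheta(\partial_1f_1+\partial_2f_2).
\]
This inequality passes to the mollifications of $f$, and from them to the
derivative of $f$ at $0$. Rescaling the two pairs gives~\eqref{eq:angle}.
For the second claim, mollify $T_s$. For the third, $T_s$ is a gradient, so
$f$ is a gradient and the same argument applies with $\vartheta=0$.
\end{proof}

\begin{remark}\label{rem:examples}
Here are two families of operators with square-integrable angle.
\begin{itemize}
\item Let $T$ be $C^1$. Suppose that the symmetric part of $DT(x)$ is at
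least $h(x)\id$ with $h(x)\ge0$, and that its skew part has norm at most
$c\,h(x)^{1+\beta}$, where $\frac12<\beta\le1$. Then
$q_s(\xi,\eta)\ge(h+sh^2)\norm\xi^2$, so that
$\theta_T(s)\le\sup_{h\ge0}ch^\beta/(1+sh)\le cs^{-\beta}$.
\item Let $T=(\partial g+V)^{-1}$, where $g$ is proper, convex and lower
semicontinuous, and $V$ is monotone, $C^1$ and $c$-Lipschitz. The map
$(\xi,\eta)\mapsto(\xi-DV\eta,\eta)$ takes tangent subspaces of $T$ to
those of $\partial g^*$. Hence the left side of~\eqref{eq:angle} is at most
$2c\norm\eta\norm{\eta'}$, and $\theta_T(s)\le c/s$.
\end{itemize}
\end{remark}

\subsection{An approximate potential}

For $0<\mu<\nu\le\infty$ define
\[
 \Psi_{\mu,\nu}(x)=\frac12\int_\mu^\nu\norm{T_sx}^2\,ds .
\]
This function is nonnegative and vanishes exactly at the zeros of $T$. If
$T=\partial f$ and $f$ has a minimizer, the Hamilton--Jacobi equation for
the Moreau envelope $f_\mu$ gives $\Psi_{\mu,\infty}=f_\mu-\min f$. The next
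lemma says to what extent $\Psi$ remains a potential in general.

\begin{lemma}\label{lem:potential}
Let $\nu<\infty$ and $\int_\mu^\nu\theta_T^2<\infty$. For $x,d\in X$ put
$x_\tau=x+\tau d$ and $P(s)=\scp{T_sx_1-T_sx_0}d$. Then
\begin{multline*}
 \Big|\Psi_{\mu,\nu}(x_1)-\Psi_{\mu,\nu}(x_0)
 -\int_0^1\scp{T_\mu x_\tau-T_\nu x_\tau}d\,d\tau\Big|\\
 \le\Big(2\int_\mu^\nu\theta_T(s)^2P(s)\,ds\Big)^{1/2}
 \Big(\int_0^1\norm{T_\mu x_\tau}^2\,d\tau\Big)^{1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
By~\eqref{eq:yosida} and~\eqref{eq:semigroup}, the map $(y,s)\mapsto T_sy$
is locally Lipschitz. A locally Lipschitz map between separable Hilbert
spaces is G\^ateaux differentiable outside a Borel set that is null for
every nondegenerate Gaussian measure~\cite[Ch.~6]{BL}. Fix $d$. By Fubini's
theorem, there is a dense set of $x$ for which our map is differentiable at
$(x_\tau,s)$ for almost all $(\tau,s)$. Both sides of the claim are
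continuous in $x$, so it suffices to treat such $x$.

Let $F=T_sx_\tau$, and let $W$ be the derivative of $T_s$ at $x_\tau$. Then
$\partial_\tau F=Wd$, and~\eqref{eq:semigroup} gives $\partial_sF=-WF$. The
expression inside the absolute value therefore equals
\[
 \int_\mu^\nu\!\int_0^1\big(\scp{Wd}F-\scp{WF}d\big)\,d\tau\,ds .
\]
By~\eqref{eq:sector}, the integrand is bounded in modulus by
$2\theta_T(s)\scp{Wd}d^{1/2}\scp{WF}F^{1/2}$. Now apply the Cauchy--Schwarz
inequality, together with
\[
 \int_0^1\scp{Wd}d\,d\tau=P(s),\qquad
 \int_\mu^\nu\scp{WF}F\,ds=-\frac12\int_\mu^\nu\partial_s\norm F^2\,ds
 \le\frac12\norm{T_\mu x_\tau}^2 .\qedhere
\]
\end{proof}

\subsection{The accelerated estimates}

Replacing $A,B$ by $\lambda A,\lambda B$, we may take $\lambda=1$ in all
proofs of this subsection. Then $r^k\in Ax^k+By^{k-1}$. For
$(x,b)\in\gra T$, monotonicity of $A$, co-coercivity of $B$ and Young's
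inequality give
\begin{equation}\label{eq:enlarge}
 \scp{r^k-b}{x^k-x}\ge\scp{By^{k-1}-Bx}{x^k-x}\ge-\frac\ell4\norm{r^k}^2 .
\end{equation}
Set $t_k=(k+1)/2$, $d^k=x^k-x^{k-1}$, $v^0=x^0$ and $v^k=x^{k-1}+t_kd^k$.
For $k\ge1$ the iteration yields
\begin{equation}\label{eq:v}
 d^{k+1}=\alpha_kd^k-r^{k+1},\qquad v^k=v^{k-1}-t_kr^k,\qquad
 x^k=\frac2{k(k+1)}\sum_{i=1}^ki\,v^i .
\end{equation}
The following lemma is the energy computation of~\cite{BT} with error
terms, combined with the argument for convergence of the iterates
from~\cite{JR,BFN}.

\begin{lemma}\label{lem:energy}
Let $\lambda=1$, and let $\psi_k\ge0$, $k\ge1$, be arbitrary numbers. For a
zero $z$ of $T$ put $\E_0=\frac12\norm{x^0-z}^2$, $e_1=0$, and otherwise
\[
 \E_k=t_k^2\psi_k+\tfrac12\norm{v^k-z}^2,\quad
 e_k=\psi_k-\psi_{k-1}-\scp{r^k}{d^k},\quad
 f_k=\psi_k-\scp{r^k}{x^k-z}.
\]
Then
\begin{equation}\label{eq:energy}
 \E_k-\E_{k-1}+\tfrac12t_k^2\norm{r^k}^2\le t_k(t_k-1)e_k+t_kf_k .
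\end{equation}
If $T$ has a zero and $\sum_k(k^2e_k^++kf_k^+)<\infty$ for every zero $z$,
then $x^k$ converges weakly to a zero.
\end{lemma}

\begin{proof}
Since $v^k=x^k+(t_k-1)d^k$, \eqref{eq:v} gives
\[
 \tfrac12\norm{v^k-z}^2-\tfrac12\norm{v^{k-1}-z}^2+\tfrac12t_k^2\norm{r^k}^2
 =-t_k\scp{r^k}{x^k-z}-t_k(t_k-1)\scp{r^k}{d^k}.
\]
Together with $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$, this
proves~\eqref{eq:energy}.

Under the summability assumption, $\E_k$ converges for every zero $z$, the
sequence $x^k$ is bounded, and $r^k\to0$. By~\eqref{eq:enlarge} and
maximality, every weak cluster point is a zero. Let $z,z'$ be two of them.
Subtracting their energies shows that $\scp{v^k}{z-z'}$ converges.
By~\eqref{eq:v}, so does $\scp{x^k}{z-z'}$, and hence $z=z'$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta\in(0,1)$ with the following property.
Let $z$ be a zero of $T=A+B$, let $M=\id$ and
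$N\in\{1,2,\dots\}\cup\{\infty\}$, and assume that
\begin{equation}\label{eq:hyp}
 \lambda\ell\le\delta,\qquad
 \int_{\delta\lambda}^{\lambda N^2/\delta}\theta_T(s)^2\,ds
 \le\delta^2\lambda .
\end{equation}
Put $D=\norm{x^0-z}$ and $\Psi=\Psi_{\delta\lambda,\lambda N^2/\delta}$.
Then the iterates~\eqref{eq:alg}--\eqref{eq:alpha} satisfy, for
$1\le k\le N$,
\[
 \norm{x^k-z}\le2D,\qquad\norm{x^k-x^{k-1}}\le\frac{6D}{k+1},\qquad
 \Psi(x^k)\le\frac{4D^2}{\lambda(k+1)^2},
\]
and
\[
 \sum_{k=1}^N(k+1)^2\norm{r^k}^2\le\frac{8D^2}{\lambda^2}.
\]
If $N=\infty$, then $x^k$ converges weakly to a zero of $T$.
\end{theorem}

\begin{proof}
Let $\lambda=1$, $z=0$, and first $N<\infty$. Write $\nu=N^2/\delta$. We
apply Lemma~\ref{lem:energy} with $\psi_k=\Psi(x^k)$ and define
\[
 R^2=\max_{0\le k\le N}\E_k+\sum_{k=1}^Nt_k^2\norm{r^k}^2 .
\]
We may assume $R>0$. The letter $C$ denotes absolute constants, independent
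of $\delta$. From~\eqref{eq:v} and $t_kd^k=v^k-x^{k-1}$ we obtain, for
$k\le N$,
\begin{equation}\label{eq:apriori}
 \norm{x^k}+k\norm{d^k}+k\sqrt{\psi_k}\le CR,\qquad
 \sum_{k=1}^Nk^2\norm{r^k}^2\le4R^2 .
\end{equation}
We shall show that the errors in~\eqref{eq:energy} add up to at most
$C\sqrt\delta R^2$.

\emph{Step 1: comparison with the Yosida approximations.} Let $s\ge\delta$,
$y\in X$ and $b=T_sy$. Inequality~\eqref{eq:enlarge} at the point
$(y-sb,b)$ gives
\begin{equation}\label{eq:compare}
 \scp{T_sy-r^k}{x^k-y}\le s\scp{r^k-b}b+\frac\delta4\norm{r^k}^2
 \le s\norm{r^k}^2 .
\end{equation}
For $y=x^k$, the first inequality implies
\begin{equation}\label{eq:size}
 \norm{T_sx^k}\le2\norm{r^k}.
\end{equation}

\emph{Step 2: a bound that is uniform in $s$.} Let
$P_k(s)=\scp{T_sx^k-T_sx^{k-1}}{d^k}\ge0$. We claim that
\begin{equation}\label{eq:P}
 \sum_{k=2}^Nk^2P_k(s)\le CR^2\qquad(s\ge\delta).
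\end{equation}
For $N\ge2$, summation by parts turns the left side into
\[
 N^2\scp{T_sx^N}{d^N}-4\scp{T_sx^1}{d^2}
 +\sum_{k=2}^{N-1}\scp{T_sx^k}{k^2d^k-(k+1)^2d^{k+1}},
\]
and by~\eqref{eq:v},
\[
 k^2d^k-(k+1)^2d^{k+1}=\frac{k^2+k+1}{k+2}\,d^k+(k+1)^2r^{k+1}.
\]
Now~\eqref{eq:P} follows from~\eqref{eq:apriori}, \eqref{eq:size} and the
Cauchy--Schwarz inequality, which also gives $\sum_k\norm{r^k}\le CR$.

\emph{Step 3: the errors $e_k$.} Let $2\le k\le N$,
$x_\tau=x^{k-1}+\tau d^k$ and $g(\tau)=\scp{T_\delta x_\tau-r^k}{d^k}$. The
function $g$ is nondecreasing, $g(1)-g(0)=P_k(\delta)$, and
$g(\tau)\le\delta\norm{r^k}^2/(1-\tau)$ by~\eqref{eq:compare}. We use the
last bound for $\tau\le1-\sqrt\delta$, and $g(\tau)\le g(0)+P_k(\delta)$
for the other $\tau$. This gives
\[
 \int_0^1g(\tau)\,d\tau\le\sqrt\delta\,\big(\norm{r^k}^2+P_k(\delta)\big).
\]
By~\eqref{eq:yosida},
$\delta\norm{T_\delta x_\tau-T_\delta x^k}^2\le P_k(\delta)$ and
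$\norm{T_\nu x_\tau}\le CR/\nu$. Lemma~\ref{lem:potential} therefore yields
\[
 e_k\le\sqrt\delta\big(\norm{r^k}^2+P_k(\delta)\big)+\frac{CR^2}{\nu k}
 +\Big(2\int_\delta^\nu\theta_T^2P_k\,ds\Big)^{1/2}
 \Big(8\norm{r^k}^2+\frac{2P_k(\delta)}\delta\Big)^{1/2}.
\]
Multiply by $k^2$ and sum. By the Cauchy--Schwarz inequality, \eqref{eq:P}
and~\eqref{eq:hyp}, the last terms contribute at most
$C(\delta^2R^2)^{1/2}(R^2/\delta)^{1/2}$. Hence
\begin{equation}\label{eq:e}
 \sum_{k=1}^Nk^2e_k^+\le C\sqrt\delta\,R^2 .
\end{equation}

\emph{Step 4: the errors $f_k$.} Fix $k\le N$ and abbreviate $x=x^k$,
$r=r^k$. Let $\mu=\delta k^{3/4}\in[\delta,\nu)$. By~\eqref{eq:size},
$\psi_k\le\Psi_{\mu,\nu}(x)+2\mu\norm r^2$. Put
\[
 G=\int_0^1\scp{T_\mu(\tau x)}x\,d\tau\ge0 .
\]
The quantity $\scp{T_\mu(\tau x)-r}x$ is at most $\mu\norm r^2/(1-\tau)$
by~\eqref{eq:compare}. It is also at most $3\norm r\norm x$, by monotonicity
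and~\eqref{eq:size}. Taking the geometric mean of these bounds with weights
$3/4$ and $1/4$ and integrating, we get
\[
 G\le\scp rx+C\mu^{3/4}\norm r^{7/4}R^{1/4}.
\]
Next we apply Lemma~\ref{lem:potential} on the segment from $0$ to $x$.
There we have $P(s)\le C\norm rR$, $\scp{T_\nu(\tau x)}x\ge0$ and,
by~\eqref{eq:yosida}, $\int_0^1\norm{T_\mu(\tau x)}^2d\tau\le G/\mu$. Thus
\[
 \Psi_{\mu,\nu}(x)\le G+C\delta\,\big(\norm rR\,G/\mu\big)^{1/2}.
\]
Under the square root we may replace $G$ by $\psi_k$: either $G\le\psi_k$,
or $\Psi_{\mu,\nu}(x)\le\psi_k<G$. With $\rho_k=k\norm{r^k}/R$, these
estimates and~\eqref{eq:apriori} combine to
\[
 kf_k\le CR^2\big(\delta\rho_k^2+\delta^{3/4}k^{-3/16}\rho_k^{7/4}
 +\delta^{1/2}k^{-7/8}\rho_k^{1/2}\big).
\]
We have $\sum\rho_k^2\le4$, and the series $\sum k^{-3/2}$ and
$\sum k^{-7/6}$ converge. So H\"older's inequality gives
\begin{equation}\label{eq:f}
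 \sum_{k=1}^Nkf_k^+\le C\sqrt\delta\,R^2 .
\end{equation}

\emph{Step 5: conclusion.} By~\eqref{eq:energy}, \eqref{eq:e}
and~\eqref{eq:f}, there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:close}
 \E_n+\frac12\sum_{k=1}^nt_k^2\norm{r^k}^2\le\E_0+C_1\sqrt\delta\,R^2
 \qquad(n\le N).
\end{equation}
Choose $\delta=(6C_1)^{-2}$. Then $R^2\le3\E_0+R^2/2$, so $R^2\le6\E_0$, and
the right side of~\eqref{eq:close} is at most $2\E_0=D^2$. The four
estimates follow, using~\eqref{eq:v} for the first two.

If $N=\infty$, we apply the above to every finite horizon and pass to the
limit. By Fatou's lemma, the series in~\eqref{eq:e} and~\eqref{eq:f} remain
finite for $\psi_k=\Psi_{\delta,\infty}(x^k)$. These numbers do not depend
on $z$, so Lemma~\ref{lem:energy} gives weak convergence.
\end{proof}

In particular, $\min_{k\le n}\norm{r^k}=O(n^{-3/2})$ for $n\le N$, with a
constant that depends only on $D/\lambda$. This is below the order $1/n$
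that is optimal for arbitrary monotone operators.

\section{Necessary conditions}\label{sec:nec}

In this section $B=0$. If the resolvent in~\eqref{eq:alg} is a linear map
$J$, then $x^k=p_k(J)x^0$, where
\begin{equation}\label{eq:poly}
 p_0=1,\qquad p_1(\zeta)=\zeta,\qquad
 p_{k+1}(\zeta)=\zeta\big((1+\alpha_k)p_k(\zeta)-\alpha_kp_{k-1}(\zeta)\big).
\end{equation}
The polynomial $p_k$ has degree $k$ and rational coefficients.

\subsection{Sharpness of the integral condition}

As in the counterexamples for the heavy ball method in~\cite{GTD}, we
prescribe an orbit made of roots of unity and then interpolate. The
additional idea is to place a vortex at each of many dyadic frequencies.
The energy supplied by the vortices adds up, whereas the cost of the
convexity that keeps their angles small stays bounded.

\begin{theorem}\label{thm:sharp}
Let $\theta$ be a profile with $\int_1^\infty\theta^2=\infty$, and let
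$\lambda>0$. There exist a maximal monotone operator $A$ on a
finite-dimensional space, with $A^{-1}(0)\ne\emptyset$ and
$\theta_A\le\theta$, and a starting point for which
\eqref{eq:alg}--\eqref{eq:alpha} with $B=0$ and $M=\id$ satisfies
$\inf_k\norm{r^k}>0$. In particular, the iterates do not converge.
\end{theorem}

\begin{proof}
By scaling, let $\lambda=1$. We identify $\R^2$ with $\C$.

\emph{Step 1: the vortices.} Fix a smooth map $V_0:\C\to\C$ with
$V_0(a)=ia/|a|^2$ for $|a|\ge1/4$. In that region $V_0$ is locally the
gradient of $\arg a$, so its Jacobian is symmetric. Let $C_0$ be the
Lipschitz constant of $V_0$, and put
\[
 \omega_j=2\pi2^{-j},\qquad c_j=4C_0/\omega_j .
\]
The function $s\theta(s)$ is continuous and nondecreasing. It is unbounded
because $\int_1^\infty\theta^2=\infty$. So for all large $j$ there is $H_j$
with $H_j\theta(H_j)=c_j$. Considering $s\le H_j$ and $s\ge H_j$
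separately, we see that
\begin{equation}\label{eq:cj}
 c_j\le\theta(s)(H_j+s)\qquad(s>0).
\end{equation}
Let $\rho_j^2=1/(\omega_j^2H_j)$. Since
$\int_{H_j}^{H_{j+1}}\theta^2\le c_{j+1}^2/H_j$, we have
$\sum\rho_j^2=\infty$. Choose a finite set $\mathcal J$ of indices such that
\[
 (1+C_0)\omega_j\le\tfrac14\quad(j\in\mathcal J),\qquad
 \Gamma:=4\sum_{j\in\mathcal J}\rho_j^2>44 .
\]
We add one more index $*$, with $\rho_*^2=\Gamma$ and $\omega_*=2\pi/n$,
where $n$ is a large power of two. On $Y=\C^{\mathcal J\cup\{*\}}$ define
$V$ by $V(a)_*=0$ and
\[
 V(a)_j=\frac{4\rho_j}{\omega_j}V_0(a_j/\rho_j)\qquad(j\in\mathcal J).
\]
The $j$-th block of $DV$ has norm at most $c_j$, and it is symmetric if
$|a_j|\ge\rho_j/4$.

\emph{Step 2: a periodic orbit.} Define $n$-periodic sequences in $Y$ by
\[
 a^k_j=\rho_je^{ik\omega_j},\qquad
 \bar x^k_j=\frac{\rho_je^{i(k+1)\omega_j}}{4\sin^2(\omega_j/2)} .
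\]
They satisfy $\bar x^k-2\bar x^{k-1}+\bar x^{k-2}=-a^k$. Consider the convex
functions
\[
 Q_k(a)=\sum_{j\in\mathcal J}\Big(\frac{c_j}2|a_j-a_j^k|^2
 +\frac{H_j}{\rho_j^2}|a_j-a_j^k|^4\Big).
\]
The number
\[
 \Sigma(m)=\scp{\bar x^k-V(a^k)}{a^{k+m}-a^k}+Q_k(a^{k+m})
\]
does not depend on $k$. We claim that, for large $n$,
\begin{equation}\label{eq:gap}
 \Sigma(m)<0\qquad\text{whenever }m\not\equiv0\pmod n .
\end{equation}

The $j$-th coordinate contributes to $\scp{\bar x^k}{a^{k+m}-a^k}$ the amount
\begin{equation}\label{eq:mode}
 \frac{\rho_j^2}2\Big(1-\frac{\sin^2((m-1)\omega_j/2)}
 {\sin^2(\omega_j/2)}\Big).
\end{equation}
The sum of these terms over $\mathcal J$ is at most $\Gamma/8$. Since
$|\sin t-t|\le t^2/2$, the vortices and the quadratic part of $Q_k$
contribute at most
\[
 \sum_{j\in\mathcal J}4\rho_j^2\Big(-\frac{\sin m\omega_j}{\omega_j}
 +\frac{C_0\omega_jm^2}2\Big)\le-\Gamma m+\frac{\Gamma m^2}8 .
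\]
The quartic part contributes at most
\[
 \sum_j\omega_j^{-2}\min(2,|m|\omega_j)^4\le11m^2 .
\]
Indeed, this sum splits into two geometric series with ratio $1/4$ and
largest term at most $4m^2$.

For fixed $m$, the term~\eqref{eq:mode} with index $*$ tends to
$\Gamma m-\Gamma m^2/2$ as $n\to\infty$. Hence, for each fixed $m\ne0$,
\[
 \limsup_{n\to\infty}\Sigma(m)\le(11-\Gamma/4)m^2<0 .
\]
For $|m-1|\le n/2$, the same term is at most
$\frac\Gamma2(1-4(m-1)^2/\pi^2)$, while all other terms are bounded
independently of $m$ and $n$. So the limit is needed only for finitely many
$m$, and~\eqref{eq:gap} follows. We now fix $n$.

\emph{Step 3: starting from rest.} Define $x^k\in Y$ by $x^0=0$ and
$x^k=y^{k-1}-a^k$, with the extrapolation~\eqref{eq:alpha}. With
$\pi_k=(k-1)k(k+1)$, the increments satisfy
$\pi_kd^k=-\sum_{l\le k}\pi_la^l$. In the $j$-th coordinate this sum is a
constant plus $e^{ik\omega_j}$ times a cubic polynomial in $k$. Consequently
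\[
 d_j^k=\bar x_j^k-\bar x_j^{k-1}+\gamma_je^{ik\omega_j}/k+O(k^{-2})
\]
for some $\gamma_j\in\C$. It follows that $x^k-\bar x^k$ converges to some
$b\in Y$.

We also need a scalar orbit. Fix a transcendental number $\sigma>0$, and
let $u^k=p_k(1/(1+\sigma))u^0$ and $w^k=\sigma u^k$, where $u^0>0$. These
are the iterates and residuals for the operator $\sigma\id$ on $\R$. The
numbers $w^k$ are distinct and nonzero, and $w^k\to0$ by
Theorem~\ref{thm:main}. Thus $\inf_{l\ne k}|w^l-w^k|>0$ for each $k$.

On $Y\times\R$ define $h=\sup_{k\ge1}h_k$, where
\[
 h_k(a,w)=\scp b{a^k}+\scp{x^k-V(a^k)}{a-a^k}+Q_k(a)
 +\frac{(w^k)^2}{2\sigma}+u^k(w-w^k).
\]
All coefficients are bounded, so $h$ is a finite convex function. We compute
\[
 (h_k-h_l)(a^l,w^l)=\Sigma(l-k)+\scp{x^k-\bar x^k-b}{a^l-a^k}
 -\frac{(w^l-w^k)^2}{2\sigma}.
\]
The first two terms vanish if $l\equiv k\pmod n$. By~\eqref{eq:gap}, their
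sum is nonpositive for all $l$ once $k$ exceeds some $k_0$. For $k\le k_0$
and $l\ne k$, their sum is bounded and is dominated by the last term if
$u^0$ is large. For such $u^0$ we have $h=h_l$ at $(a^l,w^l)$, and so
\[
 (x^l,u^l)\in S(a^l,w^l)\quad(l\ge1),\qquad
 \text{where }S=\partial h+(V,0).
\]

The function $h-\sum_{j\in\mathcal J}c_j|a_j|^2/2$ is convex. Hence $S$ is
the sum of the subdifferential of a finite convex function and a continuous
monotone map. It is therefore maximal monotone and everywhere defined. Let
$A=S^{-1}$. Then $A^{-1}(0)=S(0)\ne\emptyset$, and $(x^k,u^k)$ are the
iterates for $A$. Their residuals are $(a^k,w^k)$, and $\norm{a^k}$ is a
positive constant.

\emph{Step 4: the angle.} Where $|a_j|\le\rho_j/2$, the Hessian of the
$j$-th quartic term of $Q_k$ is at least $H_j\id$, for every $k$. So for
each $I\subset\mathcal J$, the function
\[
 h-\sum_{j\in\mathcal J}c_j|a_j|^2/2-\sum_{j\in I}H_j|a_j|^2/2
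\]
is convex on the set where $|a_j|\le\rho_j/2$ for all $j\in I$. Let
$h^\varepsilon$ be a mollification of $h$ with radius
$\varepsilon<\min_j\rho_j/4$, and let
$S^\varepsilon=\nabla h^\varepsilon+(V,0)$.

At a given point take $I=\{j\in\mathcal J:|a_j|\le\rho_j/4\}$. For
$\xi=DS^\varepsilon\eta$ and $\xi'=DS^\varepsilon\eta'$ we then have
\[
 \scp\xi\eta\ge\sum_{j\in I}H_j|\eta_j|^2,\qquad
 |\scp\eta{\xi'}-\scp{\eta'}\xi|\le2\sum_{j\in I}c_j|\eta_j||\eta_j'| .
\]
By~\eqref{eq:cj} and the Cauchy--Schwarz inequality, the Jacobians of
$(S^\varepsilon+s\id)^{-1}$ satisfy~\eqref{eq:sector} with
$\vartheta=\theta(s)$. These maps are $1/s$-Lipschitz. They converge to
$A_s$ as $\varepsilon\to0$, because $h^\varepsilon\to h$ locally uniformly.
Lemma~\ref{lem:closure} gives $\theta_A\le\theta$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} together give the criterion of
the title.

\begin{corollary}\label{cor:iff}
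For a profile $\theta$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\int_1^\infty\theta(s)^2\,ds<\infty$.
\item[(ii)] There is $\lambda>0$ such that \eqref{eq:alg}--\eqref{eq:alpha},
with $B=0$ and $M=\id$, converges weakly from every starting point, for
every maximal monotone $A$ on a separable Hilbert space that has a zero and
satisfies $\theta_A\le\theta$.
\end{enumerate}
In this case all sufficiently large $\lambda$ work, and the estimates of
Theorem~\ref{thm:main} hold with $N=\infty$.
\end{corollary}

For example, a profile that behaves like $s^{-1/2}(\log s)^{-\gamma}$ at
infinity is admissible exactly when $\gamma>1/2$.

\subsection{Preconditioning}

Corollary~\ref{cor:iff} concerns classes of operators. The freedom to
choose $M$ in~\eqref{eq:alg} also leads to a necessary condition on a
single operator.

\begin{theorem}\label{thm:single}
Let $A$ be maximal monotone on $\R^n$, let $B=0$ and $\lambda_0>0$.
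\begin{enumerate}
\item[(i)] Suppose that for every $(z,c)\in\gra A$ and every symmetric $M$
with $0<M\le\id$, the iterates for $A-c$ with step $\lambda_0$ satisfy
$\sup_k\norm{x^k-z}=O(\norm{x^0-z})$ as $x^0\to z$. Then
\begin{equation}\label{eq:critical}
 \theta_A(s)\le2\sqrt{\lambda_0/s}\qquad(s\ge\lambda_0).
\end{equation}
\item[(ii)] Conversely, assume~\eqref{eq:critical}, and let $N<\infty$ and
$\lambda\ge8\delta^{-2}\lambda_0\log(N/\delta)$. Then for all such $z,c,M$,
the estimates of Theorem~\ref{thm:main} hold for $A-c$ in the metric $M$ up
to iteration $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(ii) follows by inserting~\eqref{eq:critical} into~\eqref{eq:hyp}. We
prove~(i).

We first determine when $p_k(\zeta)$ grows. Let $G_k$ be the Gegenbauer
polynomials with parameter $3/2$, normalized by $G_k(1)=1$. They satisfy
$(k+2)G_k(t)=(2k+1)tG_{k-1}(t)-(k-1)G_{k-2}(t)$. Hence
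$p_k(\zeta)=\zeta^{(k+1)/2}G_{k-1}(\sqrt\zeta)$. For $t\notin[-1,1]$ one has
$|G_k(t)|^{1/k}\to\max_\pm|t\pm\sqrt{t^2-1}|$, see~\cite[\S8.21]{Szego}. So
for nonreal $\zeta$, the sequence $|p_k(\zeta)|^{1/k}$ tends to the largest
modulus of a root $\varrho$ of $\varrho^2=\zeta(2\varrho-1)$. For
$\zeta=w/(1+w)$ this equation reads $\varrho/(\varrho-1)=\pm i\sqrt w$. It
has a root outside the closed unit disc exactly when $|\im\sqrt w|>1/2$,
that is, when
\begin{equation}\label{eq:unstable}
 |w|-\re w>\tfrac12 .
\end{equation}

Fix $s\ge\lambda_0$. By Lemma~\ref{lem:closure}, it suffices to
check~\eqref{eq:angle} on an $n$-dimensional tangent subspace $\mathcal T$,
say at $(z,c)$. For every symmetric $P\ge\lambda_0\id$, the map
$(\xi,\eta)\mapsto\xi+P\eta$ is injective on $\mathcal T$ by monotonicity,
and hence onto $\R^n$. The resolvent $J=(\id+P(A-c))^{-1}$, which
corresponds to $M=\lambda_0P^{-1}$, is Lipschitz. It is therefore
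differentiable at $z$, with $DJ(\xi+P\eta)=\xi$. By the hypothesis and the
chain rule, $p_k(DJ)$ is bounded. Thus $DJ$ has no nonreal eigenvalue
$w/(1+w)$ with~\eqref{eq:unstable}.

Take $(\xi,\eta),(\xi',\eta')\in\mathcal T$. If $\eta,\eta'$ are linearly
dependent, the left side of~\eqref{eq:angle} vanishes. To see this, reduce
to $\eta'=0$ and use $\scp{\xi+t\xi'}\eta\ge0$ for all $t$. Otherwise let
$E$ be their span, and define $S:E\to\R^n$ by $S\eta=\xi$, $S\eta'=\xi'$.
In a suitable orthonormal basis, the compression of $S$ to $E$ is
\[
 S_E=\begin{bmatrix}s_1&\omega\\-\omega&s_2\end{bmatrix},
 \qquad0\le s_1\le s_2 .
\]
Inequality~\eqref{eq:angle} holds for our pairs with
$\vartheta=|\omega|/\sqrt{(s_1+s)(s_2+s)}$. It is thus enough to prove, for
$\omega\ne0$, that
\begin{equation}\label{eq:omega}
 \omega^2\le4\lambda_0(s_2+\lambda_0).
\end{equation}

For $u\ge1$ let $P_E=2\lambda_0\operatorname{diag}(1,u^2)$ and
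$Z=P_E^{-1}S_E$. Define $P$ on $E$ as $SZ^{-1}$. Its compression to $E$ is
$P_E>\lambda_0\id$. So it extends to a symmetric map $P\ge\lambda_0\id$ on
$\R^n$, by taking the diagonal block on $E^\perp$ large. Since $S=PZ$, every
nonreal eigenvalue $w$ of $Z$ gives the eigenvalue $w/(1+w)$ of $DJ$. We
conclude that $\sqrt{\det Z}-\frac12\operatorname{tr}Z\le\frac12$. With
$\Delta=\sqrt{s_1s_2+\omega^2}$, this says
\[
 \frac\Delta u-\frac{s_1}2-\frac{s_2}{2u^2}\le\lambda_0\qquad(u\ge1).
\]
If $\Delta\le s_2$, the choice $u=s_2/\Delta$ gives
$\omega^2\le2\lambda_0s_2$. If $\Delta>s_2$, then $(s_2-s_1)^2\le\omega^2$,
and $u=1$ gives $\omega^2\le\lambda_0^2+2\lambda_0s_2+\omega^2/4$. In both
cases~\eqref{eq:omega} follows.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:sharp}, the logarithm in~(ii) cannot be replaced by a
constant. This obstruction is not visible in the spectrum. Take $\lambda=1$
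and $\theta(s)=1/(2\sqrt s)$. If $(w\eta,\eta)$, $\eta\ne0$, lies in a
complexified tangent subspace, then~\eqref{eq:angle} gives
$|\im w|\le\theta(s)(\re w+s)$ for all $s$. Hence $(\im w)^2\le\re w$, which
excludes~\eqref{eq:unstable}. For this profile, the operator of
Theorem~\ref{thm:sharp} has no exponentially unstable linearization, and yet
the iteration fails to converge.
\end{remark}

\section{Application to saddle-point problems}\label{sec:saddle}

Let $X=X_1\times X_2$, and let $\Phi(u,p)$ be $\mu$-strongly convex in $u$
and concave in $p$. We assume that
$A=\partial_u\Phi\times\partial_p(-\Phi)$ is maximal monotone. The coupling
need not be bilinear.

If $\Phi$ is $C^2$, the symmetry of its Hessian gives, for tangent pairs,
\[
 \scp\eta{\xi'}-\scp{\eta'}\xi
 =2\big(\scp{\eta_1}{\xi_1'}-\scp{\eta_1'}{\xi_1}\big),\qquad
 \scp\xi\eta\ge\mu\norm{\xi_1}^2 .
\]
Hence $\theta_A(s)\le(\mu s)^{-1/2}$. The functions
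$\mu u^2/2+\varepsilon up$ with $\varepsilon\to0$ show that this bound
cannot be improved. These problems therefore lie on the borderline, where
Theorem~\ref{thm:main} asks for $\lambda\mu$ of order $\log N$. However,
they carry a potential of their own, which removes the logarithm and needs
no smoothness. The argument reduces the iteration to an accelerated
proximal method with relative errors, in the spirit of~\cite{MS}.

\begin{theorem}\label{thm:saddle}
Let $\Phi$ and $A$ be as at the beginning of this section, let $z$ be a
saddle point, and let $B=0$. Assume that $\norm{(u,0)}_M^2\le m\norm u^2$
for all $u$, and that $\lambda\mu>4m$. Then the iterates $x^k=(u^k,p^k)$
of~\eqref{eq:alg}--\eqref{eq:alpha} converge weakly to a saddle point,
$\sum k^2\norm{r^k}_M^2<\infty$, and
\[
 \Phi(z)-\inf_u\Phi(u,p^k)\le\frac{2\norm{x^0-z}_M^2}{\lambda(k+1)^2}
 \qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
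Replacing $\Phi$ by $\lambda\Phi$, let $\lambda=1$. For $x=(u,p)$,
$x'=(u',p')$, $a\in Ax$ and $a'\in Ax'$ we have
\[
 \Phi(x')+\scp{a_1'}{u-u'}+\tfrac\mu2\norm{u-u'}^2\le\Phi(u,p')
 \le\Phi(x)-\scp{a_2}{p'-p}.
\]
By Young's inequality,
$\Phi(x)-\Phi(x')\ge\scp a{x'-x}-\norm{a_1+a_1'}^2/(2\mu)$. So the function
$\psi(x,a)=\Phi(z)-\Phi(x)+\norm{a_1}^2/\mu$ satisfies
\[
 \psi(x',a')\ge\psi(x,a)+\scp a{x'-x}-2\norm{a_1}^2/\mu .
\]
It does not depend on the choice of the saddle point, and taking
$(x,a)=(z,0)$ shows that $\psi\ge0$.

Now $a^k=Mr^k\in Ax^k$ and $\norm{a_1^k}^2\le m\norm{r^k}_M^2$. We apply
Lemma~\ref{lem:energy} in the metric $M$ with $\psi_k=\psi(x^k,a^k)$. Both
$e_k$ and $f_k$ are at most $(2m/\mu)\norm{r^k}_M^2$, so that
\[
 \E_k+\big(\tfrac12-\tfrac{2m}\mu\big)t_k^2\norm{r^k}_M^2\le\E_{k-1}.
\]
This gives the summability of the residuals, and with it weak convergence.
Finally, strong convexity gives
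$\Phi(z)-\inf_u\Phi(u,p^k)\le\psi_k\le\E_0/t_k^2$.
\end{proof}

\begin{remark}
For the primal-dual preconditioner of~\cite{LP} one has $\lambda=1$ and
$m=1/\tau$, where $\tau$ is the primal step size. The condition then asks
for large $\tau\mu$. This agrees qualitatively with the experiment recalled
in the introduction, although the constant $4$ is too large to cover the
values used there. For bilinear coupling, rates $O(1/k^2)$ are well known
for other primal-dual methods~\cite{CP,Valkonen}.
\end{remark}

\section{Conclusion}

We have shown that Nesterov's extrapolation does not need an objective
function. Square integrability of the angle of the Yosida approximations is
enough, provided the step size satisfies~\eqref{eq:hyp}. For the proximal
method on classes defined by an angle profile, this condition is also
necessary. For an individual operator in finite dimension, the necessary
and the sufficient condition of Theorem~\ref{thm:single} differ by a
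logarithm in the step size, and Theorem~\ref{thm:saddle} shows that further
structure can remove it.

The constant $\delta$ produced by our proof is far too small for practical
step size rules. For $B\ne0$, the two requirements in~\eqref{eq:hyp} may
also leave no admissible step. Finding the best constants remains open.

\begin{thebibliography}{99}\small

\bibitem{AA} F.~Alvarez and H.~Attouch. An inertial proximal method for
maximal monotone operators via discretization of a nonlinear oscillator with
damping. \emph{Set-Valued Anal.} 9, 2001.

\bibitem{AP} H.~Attouch and J.~Peypouquet. Convergence of inertial dynamics
and proximal algorithms governed by maximally monotone operators.
\emph{Math. Program.} 174, 2019.

\bibitem{Azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien
and G.~Gidel. Accelerating smooth games by manipulating spectral shapes.
\emph{AISTATS}, 2020.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and
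Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.

\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative
shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear
Functional Analysis}, Vol.~1. AMS, 2000.

\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili and D.-K. Nguyen. The iterates of
Nesterov's accelerated algorithm converge in the critical regimes.
Preprint, 2025.

\bibitem{BB} H.~Br\'ezis and F.~E. Browder. Nonlinear integral equations and
systems of Hammerstein type. \emph{Adv. Math.} 18, 1975.

\bibitem{CD} A.~Chambolle and C.~Dossal. On the convergence of the iterates
of the ``fast iterative shrinkage/thresholding algorithm''.
\emph{J. Optim. Theory Appl.} 166, 2015.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm
for convex problems with applications to imaging.
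\emph{J. Math. Imaging Vision} 40, 2011.

\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable
non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{Guler} O.~G\"uler. New proximal point algorithms for convex
minimization. \emph{SIAM J. Optim.} 2, 1992.

\bibitem{JR} U.~Jang and E.~K. Ryu. Point convergence of Nesterov's
accelerated gradient method: an AI-assisted proof. Preprint, 2025.

\bibitem{Kim} D.~Kim. Accelerated proximal point method for maximally
monotone operators. \emph{Math. Program.} 190, 2021.

\bibitem{LRY} J.~Lee, E.~K. Ryu and C.~Yun. Nesterov acceleration with
operator decomposition. arXiv:2604.11105, 2026.

\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of
optimization algorithms via integral quadratic constraints.
\emph{SIAM J. Optim.} 26, 2016.

\bibitem{LP} D.~Lorenz and T.~Pock. An inertial forward-backward algorithm
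for monotone inclusions. \emph{J. Math. Imaging Vision} 51, 2015.
arXiv:1403.3522.

\bibitem{Mainge} P.-E. Maing\'e. Fast convergence of generalized
forward-backward algorithms for structured monotone inclusions.
arXiv:2107.10107, 2021.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid
proximal extragradient method for convex optimization and its implications
to second-order methods. \emph{SIAM J. Optim.} 23, 2013.

\bibitem{Nesterov} Yu.~Nesterov. A method for solving the convex programming
problem with convergence rate $O(1/k^2)$.
\emph{Dokl. Akad. Nauk SSSR} 269, 1983.

\bibitem{PR} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for
fixed-point iterations. \emph{ICML}, 2022.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. 4th ed., AMS,
1975.

\bibitem{Valkonen} T.~Valkonen. Inertial, corrected, primal-dual proximal
splitting. \emph{SIAM J. Optim.} 30, 2020.

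\end{thebibliography}

\end{document}
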